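# Certifying Zero Regions of Varying Coefficients: An Honest Sparse Confidence Band With Optimality at Every Point

Claude

*Autonomous unpublished manuscript*

**Summary:** A sparse confidence interval can equal $\{0\}$ and so assert that an effect is absent. We determine when this assertion can be made with uniform validity in the soft-thresholded varying coefficient model. We construct a simultaneous band with finite-sample coverage over the whole model, with no assumption on signal strength. For a coefficient with $K$ monotone pieces, the band lies at every point within the range of values of model functions at $\mathcal L_2$ distance $O\{(K\log n/n)^{1/2}\}$ from the truth, after an arbitrarily small relaxation of the smoothness bound. This order is sharp. Up to logarithmic factors in the sample size, the band therefore matches every honest interval, even one designed for a single point and for the true coefficient. We characterize the set on which zeros can be certified, and show that the band collapses on every compact part of it. We also show that a zero region can be certified up to its turning point exactly when the coefficient has a kink there.

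**Key words:** Honest inference; Local modulus of continuity; Soft thresholding; Sparse confidence interval; Turning point.

## 1. Introduction

The effect of a covariate may be present at some values of an index variable and absent at others. Penalized methods estimate such zero regions (James et al., 2009; Zhou et al., 2013; Tu et al., 2020), as do priors that threshold a smooth process (Kang et al., 2018). Yang et al. (2023) wrote each coefficient as a soft-thresholded smooth function. For this soft-thresholded varying coefficient (STV) model, they proposed confidence intervals that can equal $\{0\}$, and a bootstrap for the turning points at which zero regions end. Their coverage statement is a limit for a fixed coefficient and a fixed point.

A report that an effect is absent calls for a stronger guarantee. Coverage should be *honest*, meaning uniform over the model. In regular parametric models, an honest interval cannot equal $\{0\}$ more often than its error level allows, since zero cannot be distinguished from very small values. Honest sets around sparse estimators are in fact larger than ordinary ones (Pötscher, 2009). This suggests that selection and honest inference are incompatible.

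Existing optimality theory does not settle the question for the STV model. It treats convex classes defined by smoothness (Low, 1997; Armstrong and Kolesár, 2018) or by shape (Dümbgen, 2003). Cai et al. (2013) obtained pointwise intervals that are optimal for each individual monotone or convex function. The STV class is not convex, and its smooth function is unobserved throughout the zero regions. Work on baseline thresholds and kinks (Mallik et al., 2011; Bengs and Holzmann, 2019) assumes that the feature to be located exists. Li and Zhang (2026) study zero-effect regions by randomization inference.

We show that the STV model does permit honest certification of exact zeros. A kink reveals that the smooth function has passed through the threshold, and smoothness prevents an immediate return. Our main result is that one band extracts all the available information about the coefficient at every point, up to logarithmic factors in the sample size. The result compares intervals by inclusion, so it covers selection, sign detection and length together.

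Several ingredients have precedents. Inverting a multiscale test follows Dümbgen (2003) and Davies et al. (2009), and geometric partitions for monotone functions go back to Birgé (1987). Our benchmark is a set-valued form of the local modulus of Cai et al. (2013). Decomposing a domain according to the size of derivatives is a device of Fefferman and Phong (1978). The new step is a localization lemma for thresholded smooth functions (Lemma 3).

Section 2 defines the band, Section 3 states its properties, and Section 4 discusses limitations. Conditions and proofs are in the Supporting Information.

## 2. Method

### 2.1 *The soft-thresholded model*

We observe $n$ independent copies of $(Y,\boldsymbol X,W)$, where $W\in\mathbb D=[0,1]$ and
$$Y=\sum_{j=1}^pX_j\beta_j(W)+\epsilon .$$
The error is sub-Gaussian with parameter $\sigma$. Fix a threshold $\alpha>0$, an integer $m\geqslant2$ and a bound $L>0$. Let $\zeta(t)=\mathrm{sign}(t)(|t|-\alpha)_+$, and define
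$$\mathbb F(L)=\{\theta:\ \theta^{(m-1)}\text{ is }L\text{-Lipschitz on }\mathbb D\},\qquad \mathbb S(L)=\{\zeta(\theta):\theta\in\mathbb F(L)\}.$$
The model is $\beta_j\in\mathbb S(L)$ for every $j$. We call $\theta$ a *latent function* for $\zeta(\theta)$. It need not be unique.

### 2.2 *A sparse confidence band*

Divide $\mathbb D$ into $q=\lceil n^{1/2}\rceil$ equal bins $\mathbb D_1,\ldots,\mathbb D_q$, and let $\boldsymbol G_l=\sum_{W_i\in\mathbb D_l}\boldsymbol X_i\boldsymbol X_i^T$. For a candidate $\boldsymbol g=(g_1,\ldots,g_p)^T$, let $\boldsymbol R_j(\boldsymbol g)\in\mathbb R^q$ have as its $l$th entry the $j$th coordinate of
$$\boldsymbol G_l^{-1}\sum_{W_i\in\mathbb D_l}\boldsymbol X_i\{Y_i-\boldsymbol X_i^T\boldsymbol g(W_i)\}.$$

For $a,b\in\{1,\ldots,q\}$, in either order, partition the integers from $a$ to $b$ into blocks $I_k=\{l:2^k\leqslant|l-a|+1<2^{k+1}\}$, $k\geqslant0$. Summing over nonempty blocks, put
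$$T(\boldsymbol z)=\max_{a,b}\Big\{\sum_k|I_k|^{-1}\Big(\sum_{l\in I_k}z_l\Big)^2\Big\}^{1/2}.$$
For an error level $\xi\in(0,1/2)$, let $\hat s^2=\sigma^2/\min_l\lambda_{\min}(\boldsymbol G_l)$ and $\kappa^2=4\hat s^2\log(2pq^3/\xi)$. The accepted candidates form the set
$$\hat{\mathcal G}=\{\boldsymbol g\in\mathbb S(L)^p:\ T\{\boldsymbol R_j(\boldsymbol g)\}\leqslant\kappa\text{ for all }j\}.$$
The band $\hat C_j(w)=[\hat u_j(w),\hat v_j(w)]$ is the smallest closed interval containing $\{g_j(w):\boldsymbol g\in\hat{\mathcal G}\}$. If some $\boldsymbol G_l$ is singular or $\hat{\mathcal G}$ is empty, we set $\hat C_j(w)=\mathbb R$.

## 3. Inference

Conditions (**C1**)–(**C5**) of Section S1 are assumed unless stated otherwise. Write $r_n=(\log n/n)^{1/2}$. "With high probability" means with probability at least $1-n^{-1/4}$ for all large $n$. In Section 3.1, the positive constants $c,C$ and the meaning of "large" depend only on $m,L,\alpha,p,\xi$ and the constants in the conditions. The true coefficients may therefore change with $n$.

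### 3.1 *Coverage and optimality*

**Theorem 1:** *Under Condition* (**C3**) *alone, for every $n$ and every $\boldsymbol\beta\in\mathbb S(L)^p$,*
$$\Pr\{\beta_j(w)\in\hat C_j(w)\text{ for all }j\text{ and }w\}\geqslant1-\xi.$$

Let the *oracle interval* $\mathcal O_j(w;r,L)$ be the smallest closed interval containing
$$\{g(w):g\in\mathbb S(L),\ \|g-\beta_j\|_2\leqslant r\}.$$
When $r$ is a small multiple of $n^{-1/2}$, no test can reliably distinguish any of these functions from the truth.

Let $K_j$ be the smallest number of intervals that partition $\mathbb D$ so that $\beta_j$, truncated at $\pm n^{-1/4}$, is monotone on each. It is at most the number of monotone pieces of $\beta_j$. For a fixed $\beta_j$, it stays bounded if the zero set has finitely many components and $\beta_j$ is monotone on a short interval on either side of each. The band does not use $K_j$.

**Theorem 2:** *With high probability, the following hold for all $j$ and all $w\in\mathbb D$.*

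*(a) For every $\eta\in(0,1]$,*
$$\hat C_j(w)\subset\mathcal O_j\big(w;\ C(K_j/\eta)^{1/2}r_n,\ (1+\eta)L\big).$$

*(b) If $\beta_j\in\mathbb S((1-\gamma)L)$ with $\gamma\in(0,1)$, then*
$$\hat C_j(w)\subset\mathcal O_j\big(w;\ C(K_j\log n/\gamma)^{1/2}r_n,\ L\big).$$

The coefficient can be estimated in $\mathcal L_2$ only at a nonparametric rate. Theorem 2 says that, at each point, the band is nevertheless as informative as an $\mathcal L_2$ ball of nearly parametric radius.

To compare with other procedures, fix $j$, $w$, the law of $(\boldsymbol X,W)$ and the other coefficients. Call $[u,v]$ an *honest interval at $w$* if it covers $\beta_j(w)$ with probability at least $1-\xi$ for every $\beta_j\in\mathbb S(L)$. Here, and in every statement about such intervals, $\epsilon\sim N(0,\sigma^2)$ independently of $(\boldsymbol X,W)$. The interval may use all the fixed quantities and may be tuned to the true $\beta_j$.

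**Corollary 1:** *Let $\beta_j\in\mathbb S((1-\gamma)L)$ and $\nu\in(0,1)$. Let $[u,v]$ be any honest interval at $w$ computed from*
$$n'\leqslant c\nu^2\gamma\,n/(K_j\log^2n)$$
*observations. For large $n$, each of the events $\{u\leqslant\hat u_j(w)\}$ and $\{\hat v_j(w)\leqslant v\}$ has probability at least $1-\xi-\nu-n^{-1/4}$. If $\Pr(u=v=0)>\xi+\nu$, then $\hat C_j(w)=\{0\}$ with high probability.*

*If $[u,v]$ is honest over $\mathbb S((1+\eta)L)$, the same holds for $\beta_j\in\mathbb S(L)$ and $n'\leqslant c\nu^2\eta\,n/(K_j\log n)$.*

The order $K_j^{1/2}r_n$ in Theorem 2(a) cannot be improved, even by giving up simultaneity.

**Theorem 3:** *Let $2\leqslant K\leqslant n^{1/(8m+4)}$. For every honest interval $[u,v]$ at $1/2$ based on $n$ observations, there is a $\beta_j\in\mathbb S(L/2)$ with at most $K$ monotone pieces such that*
$$\Pr\big\{[u,v]\subset\mathcal O_j(1/2;\ cK^{1/2}r_n,\ 2L)\big\}\leqslant\xi+o(1).$$

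### 3.2 *Certifiable zero regions*

From now on $\beta_j$ is fixed. Constants and the meaning of "large" may also depend on $\beta_j$, on the points or sets considered, and on $\nu$. Define the *certifiable set*
$$Z_j(L)=\{w:\ |\theta(w)|<\alpha\text{ for every }\theta\in\mathbb F(L)\text{ with }\zeta(\theta)=\beta_j\}.$$

**Theorem 4:** *(a) If $w\notin Z_j(L)$, every honest interval at $w$ satisfies $\Pr(u=v=0)\leqslant\xi$, at every sample size.*

*(b) For any compact subset of $Z_j(L)$, with high probability $\hat C_j(w)=\{0\}$ throughout that subset.*

If $\beta_j\equiv0$, then $Z_j(L)$ is empty. A procedure that usually reports $\{0\}$ for an irrelevant covariate is therefore not honest. For a relevant covariate, the certifiable set can be large.

**Example 1:** Let $m=2$. Suppose that $\beta_j$ vanishes on $[a,b]\subset(0,1)$ and is positive just outside it, with slopes $-s_a<0$ at $a$ and $s_b>0$ at $b$. If $L(b-a)^2<16\alpha$, a point $w\in(a,b)$ is certifiable exactly when
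$$w-a<(1+\sqrt2)s_a/L\quad\text{or}\quad b-w<(1+\sqrt2)s_b/L .$$
For a latent parabola with second derivative $L_0\leqslant L$, all of $(a,b)$ is thus certifiable exactly when $L<(1+\sqrt2)L_0$.

**Remark 1:** The proof of Theorem 4 is unchanged if $\mathbb F(L)$ is replaced throughout by a subclass closed under uniform limits and addition of constants. One such class consists of the analytic functions with $\|\theta^{(k)}\|_\infty\leqslant LR^{k-m}k!/m!$ for all $k\geqslant m$. There, every $\beta_j\not\equiv0$ has a unique latent function, and all but finitely many of its zeros are certifiable.

### 3.3 *Interval lengths and turning points*

Let $\beta_j=\zeta(\theta)$ with $\theta\in\mathbb F(L')$ and $L'<L$. A *turning point* is an endpoint $\tau\in(0,1)$ of a maximal zero interval of positive length. It is a *kink of order $k$* if $k$ is the smallest integer in $\{1,\ldots,m-1\}$ with $\theta^{(k)}(\tau)\neq0$. If there is no such integer, it is *flat*. These derivatives are determined by $\beta_j$, because $\tau$ is a limit of points where $\beta_j\neq0$.

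**Theorem 5:** *Let $w\in(0,1)$ and $\nu>0$, and set*

*(a) $\varrho=m/(2m+1)$ if $\beta_j(w)\neq0$ or $w$ is a kink;*

*(b) $\varrho=2/5$ if $w$ is interior to a zero interval and $w\notin Z_j(L')$.*

*With high probability, $\hat C_j(w)$ has length at most $C(\log n/n)^\varrho$. For large $n$, every honest interval at $w$ has length at least $cn^{-\varrho}$ with probability at least $1-2\xi-\nu$.*

Together with Theorem 4, this gives three regimes for a single band. When $m>2$, honest intervals at the zeros in (b) must be polynomially *longer* than the band is at nonzero values.

Let $\hat{\mathcal T}_j$ consist of the points $w$ with $0\in\hat C_j(w)$ that are not interior to $\{x:\hat C_j(x)=\{0\}\}$. By Theorem 1, these sets contain all turning points of all coefficients with probability at least $1-\xi$.

**Theorem 6:** *(a) Let $\tau$ be a kink of order $k$, and put $\varrho=m/\{k(2m+1)\}$. With high probability, the part of $\hat{\mathcal T}_j$ in some fixed neighborhood of $\tau$ lies within $C(\log n/n)^\varrho$ of $\tau$. Conversely, if $|w-\tau|\leqslant cn^{-\varrho}$ and $n$ is large, every honest interval at $w$ contains both zero and a nonzero value with probability at least $1-2\xi-\nu$.*

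*(b) If $\tau$ is flat, some neighborhood of $\tau$ is disjoint from $Z_j(L)$.*

## 4. Discussion

Certification extrapolates from the nonzero region, so it depends on $m$, $L$ and $\alpha$. Theorem 4 and Example 1 show that dependence on the model bounds is unavoidable. The residual test involves none of these quantities, so bands for several choices can be reported together without a multiplicity adjustment.

The band is defined by a nonconvex optimization. We do not give an efficient algorithm for it, and its critical value is conservative. Selection alone is easier. Given any honest band $[u_0,v_0]$ whose maximal width tends to zero, one can maximize and minimize $\theta(w)$ over $\theta\in\mathbb F(L)$ subject to $u_0\leqslant\zeta(\theta)\leqslant v_0$. This post-processing, in the manner of Dümbgen (2003), is a convex problem, and the proof of Theorem 4(b) applies to it on the coverage event.

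Our results concern a scalar index, fixed $p$ and integer $m$. We do not know whether the additional logarithm in Theorem 2(b) is necessary.

# Supporting Information

The following notation is used in the proofs. Write $t_+=\max(t,0)$ and $t_-=(-t)_+$. The *jet* of $f$ at $x$ is $(f(x),\ldots,f^{(m-1)}(x))$. Functions in $\mathbb F(L)$ can be pasted at a point where their jets agree, and the result remains in $\mathbb F(L)$. Bounds on $m$th derivatives hold almost everywhere, and $C_m$ denotes a constant depending only on $m$.

A function $\psi\geqslant0$ is *unimodal* if $\{\psi>t\}$ is an interval for every $t\geqslant0$. A nonnegative monotone function on an interval, extended by zero, is unimodal. So is the minimum of two unimodal functions. Define
$$\mathcal N(F)=\sup\{\|\psi\|_2:\ \psi\text{ unimodal},\ \psi\leqslant|F|\}.$$
This functional increases with $|F|$, and $\mathcal N(F)\leqslant\|F\|_2$. We often use that $\zeta$ is nondecreasing and 1-Lipschitz.

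## S1. Regularity conditions

(**C1**) The covariates are bounded, and $p$ is fixed.

(**C2**) Almost surely, the eigenvalues of $\mathrm E(\boldsymbol X\boldsymbol X^T\mid W)$ lie between two positive constants.

(**C3**) $\mathrm E\{\exp(t\epsilon)\mid\boldsymbol X,W\}\leqslant\exp(\sigma^2t^2/2)$ for all real $t$, with $\sigma$ known.

(**C4**) $W$ has a density lying between two positive constants on $\mathbb D$.

(**C5**) For every $j$, $\beta_j\in\mathbb S(L)$ and $\|\beta_j\|_\infty\leqslant B$.

These parallel the design, error and boundedness conditions of Yang et al. (2023). The bound $B$ need not be known, and the design law need not be smooth.

## S2. Technical derivations

### S2.1 *Properties of $\mathcal N$*

Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give
$$\|f^{(k)}\|_\infty\leqslant C(1+\|f\|_\infty),\qquad f\in\mathbb F(2L),\quad 0\leqslant k\leqslant m.\tag{S2.1}$$
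Let $g,\beta\in\mathbb S(2L)$ with $\|\beta\|_\infty\leqslant B$. Put $F=g-\beta$ and $\Lambda=\|F\|_\infty$. The latent functions are bounded by $\alpha+B+\Lambda$, so $F$ has a Lipschitz constant $A=C(1+\Lambda)\geqslant\Lambda$. Hence $|F|\geqslant\Lambda/2$ on an interval of length $\Lambda/(2A)$, and
$$\mathcal N(F)\geqslant c\Lambda^{3/2}(1+\Lambda)^{-1/2}.\tag{S2.2}$$

### S2.2 *Properties of $T$*

The function $T$ is a norm, bounded by the Euclidean norm. If $F$ is $A$-Lipschitz and $z_l$ is its value at the midpoint of $\mathbb D_l$, then
$$\mathcal N(F)\leqslant(6/q)^{1/2}T(\boldsymbol z)+A/q.\tag{S2.3}$$

To see this, take a unimodal $\psi\leqslant|F|$. The continuous function $F$ has one sign on the interval $\{\psi>0\}$, say positive. Put $y_l=(\sup_{\mathbb D_l}\psi-A/q)_+$. Then $z_l\geqslant y_l$ whenever $y_l>0$. The positive $y_l$ split into at most two consecutive runs, each nonincreasing when read away from the maximum.

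Take one such run, from $a$ to $b$, and let $\bar y_k$ be its average on $I_k$. Every term in $I_{k+1}$ is at most $\bar y_k$. Also $|I_{k+1}|\leqslant2|I_k|$ and $|I_0|=1$. The sum of squares over the run is therefore at most $3\sum_k|I_k|\bar y_k^2\leqslant3T(\boldsymbol z)^2$. Since $\psi\leqslant y_l+A/q$ on $\mathbb D_l$, (S2.3) follows.

### S2.3 *Derivation of Example 1*

On $[a,b]$, latent functions correspond to functions $y=\alpha-\theta\geqslant0$ with $|y''|\leqslant L$, $y(a)=y(b)=0$, $y'(a)=s_a$ and $y'(b)=-s_b$. Any such function satisfies $y\leqslant L(b-a)^2/8<2\alpha$. So $w$ is not certifiable exactly when some such $y$ has $y(w)=0$, and then $y'(w)=0$ as well.

Translate so that $a=0$. For such a $y$, we have $\int_0^wy''=-s_a$ and $\int_0^wty''(t)\,dt=0$. Hence
$$s_a=\int_0^w(\sqrt2\,t/w-1)\,y''(t)\,dt\leqslant(\sqrt2-1)Lw .$$
Equality is attained by $y''=L\,\mathrm{sign}(t-w/\sqrt2)$, which gives a nonnegative arc. The same argument applies at $b$. If neither inequality in Example 1 holds, the two extremal arcs can be joined by $y=0$ on an interval containing $w$. This proves the claim.

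## S3. Technical proofs

**Proof of Theorem 1:** Condition on a design for which every $\boldsymbol G_l$ is invertible. The entries of $\boldsymbol R_j(\boldsymbol\beta)$ are independent and sub-Gaussian with parameter at most $\hat s$. For fixed $a,b$, the same is true of their normalized block sums $U_k=|I_k|^{-1/2}\sum_{l\in I_k}R_{jl}$, so $\mathrm E\exp\{U_k^2/(4\hat s^2)\}\leqslant\sqrt2$. There are at most $1+\log_2q$ blocks. Markov's inequality and a union bound over $j,a,b$ give
$$\Pr(\boldsymbol\beta\notin\hat{\mathcal G}\mid\text{design})\leqslant pq^2(2q)^{1/2}\exp\{-\kappa^2/(4\hat s^2)\}=\xi(2q)^{-1/2}.\tag{S3.1}$$
The band covers whenever $\boldsymbol\beta\in\hat{\mathcal G}$ or some $\boldsymbol G_l$ is singular. ■

**Lemma 1:** *There is an event $\mathcal E_n$ of high probability on which $\boldsymbol\beta\in\hat{\mathcal G}$ and the following holds. If $\boldsymbol g\in\hat{\mathcal G}$ and $g_j=\zeta(\vartheta)$ with $\vartheta\in\mathbb F(L)$, then*
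$$\mathcal N(g_j-\beta_j)\leqslant Cr_n,\qquad\|g_j-\beta_j\|_\infty\leqslant Cr_n^{2/3}\leqslant n^{-1/4},\qquad\max_{k\leqslant m}\|\vartheta^{(k)}\|_\infty\leqslant C.$$

**Proof of Lemma 1:** By (**C2**) and (**C4**), $\lambda_{\min}(\mathrm E\boldsymbol G_l)\geqslant cn/q$. Apply Bernstein's inequality to the entries of each $\boldsymbol G_l$ and to the bin counts. With probability at least $1-Cq\exp(-cn/q)$, every bin has at most $Cn/q$ observations and $\lambda_{\min}(\boldsymbol G_l)\geqslant cn/q$.

Let $\mathcal E_n$ be the intersection of this event with $\{\boldsymbol\beta\in\hat{\mathcal G}\}$. It has high probability by (S3.1), and on it $\kappa\leqslant Cq^{1/2}r_n$.

Take $\boldsymbol g\in\hat{\mathcal G}$, and put $F_j=g_j-\beta_j$ and $\Lambda=\max_j\|F_j\|_\infty$. Each $F_j$ has Lipschitz constant $C(1+\Lambda)$. The $l$th entry of $\boldsymbol R_j(\boldsymbol\beta)-\boldsymbol R_j(\boldsymbol g)$ therefore differs from the value of $F_j$ at the midpoint of $\mathbb D_l$ by at most $C(1+\Lambda)/q$. This vector has $T$-norm at most $2\kappa$, so (S2.3) yields
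$$\max_j\mathcal N(F_j)\leqslant Cr_n+C(1+\Lambda)/q.$$
For large $n$, this and (S2.2) exclude $\Lambda>1$. They then give the first two bounds, and (S2.1) gives the third. ■

An accepted function may be far from $\beta_j$ in $\mathcal L_2$, because it can differ slightly from $\beta_j$ in many places. The next two lemmas remove most of these differences while preserving one function value and nearly preserving the smoothness bound.

Call a closed interval *simple for $D$* if, on that interval, $D$ does not change sign and $\psi\leqslant|D|\leqslant2\psi$ for some monotone $\psi$.

**Lemma 2 (Blending):** *Let $0<\delta\leqslant\gamma\leqslant1$, $f\in\mathbb F((1-\delta)L)$ and $f_0\in\mathbb F((1-\gamma)L)$. Partition $\mathbb D$ into $M$ intervals, called cells. There is an $\tilde f\in\mathbb F((1-\delta/2)L)$ such that:*

*(i) $\tilde f$ lies between $f$ and $f_0$ at every point;*

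*(ii) $\tilde f$ and $f$ have the same jet at the endpoints of every cell;*

*(iii) $\tilde f=f_0$ outside a union of at most $C_mM\gamma^{-1}\log(e\gamma/\delta)$ intervals that are simple for $f-f_0$. Each lies in one cell and contains no point where the jet of $f-f_0$ vanishes.*

**Proof of Lemma 2:** By scaling, assume $L=1$. Put $D=f-f_0$, so that $|D^{(m)}|\leqslant2$, and define the local scale
$$\rho(x)=\max_{0\leqslant k<m}|D^{(k)}(x)|^{1/(m-k)}.$$
If $\rho=\rho(x)>0$ and $|y-x|\leqslant\rho/8$, Taylor's formula gives
$$|D^{(k)}(y)-D^{(k)}(x)|\leqslant2(e^{1/8}-1)\rho^{m-k}<\rho^{m-k}/3,\qquad0\leqslant k<m.\tag{S3.2}$$

Let $J$ be a closed interval of such points $y$, and let $k$ attain the maximum defining $\rho(x)$. Then $D^{(k)}$ has no zero on $J$. If $k=0$, then $2\rho^m/3\leqslant|D|\leqslant4\rho^m/3$, so $J$ is simple. If $k\geqslant1$, Rolle's theorem shows that $D$ has at most $k$ zeros on $J$ and $D'$ has at most $k-1$. In both cases, $J$ is a union of at most $2m$ simple intervals, and the jet of $D$ vanishes nowhere on it.

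Next we choose mixing weights. For a constant $C_*\geqslant1$ depending only on $m$, set
$$t_0=0,\qquad t_{i+1}=\min\{1,\ t_i+\max(\delta,\gamma t_i)/(2C_*)\}.$$
The sequence reaches $\delta/\gamma$ within $\lceil2C_*/\gamma\rceil$ steps. It then grows by the factor $1+\gamma/(2C_*)$ until it reaches 1. Thus $t_N=1$ for some $N\leqslant C_m\gamma^{-1}\log(e\gamma/\delta)$.

Consider a cell $[a,b]$, working first from $a$. If $\rho(a)=0$, put $a'=a$ and $f_a=f_0$. Otherwise, let $x_0=a$ and $x_{i+1}=x_i+\rho(x_i)/8$, stopping when $i=N$ or $x_i\geqslant b$. Every step is positive by (S3.2). Let $a'$ be the smaller of $b$ and the last point.

Fix a smooth nondecreasing $\varphi$ that equals 0 near 0 and 1 near 1. On $[x_i,x_{i+1}]\cap[a,b]$, define
$$\lambda(x)=t_i+(t_{i+1}-t_i)\,\varphi\Big(\frac{x-x_i}{x_{i+1}-x_i}\Big),$$
and put $\lambda=1$ on $(a',b]$. Let $f_a=(1-\lambda)f+\lambda f_0$. Then
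$$f_a^{(m)}=(1-\lambda)f^{(m)}+\lambda f_0^{(m)}-\sum_{k=1}^m\binom mk\lambda^{(k)}D^{(m-k)}.$$
On the $i$th step, $|\lambda^{(k)}|\leqslant C_m(t_{i+1}-t_i)\rho(x_i)^{-k}$ and $|D^{(m-k)}|\leqslant4\rho(x_i)^k/3$. Choose $C_*$ so that the sum is at most $C_*(t_{i+1}-t_i)$ in absolute value. Since $(1-\lambda)\delta+\lambda\gamma\geqslant\max(\delta,\gamma t_i)$, we obtain
$$|f_a^{(m)}|\leqslant1-\max(\delta,\gamma t_i)/2\leqslant1-\delta/2.$$
Whether or not $\rho(a)=0$, the function $f_a$ has the jet of $f$ at $a$. If $a'<b$, it equals $f_0$ on $[a',b]$.

The mirror construction from $b$ gives $b'$ and $f_b$. If $a'\geqslant b'$, the steps cover the cell, and we keep $\tilde f=f$ there. Otherwise we use $f_a$ on $[a,a']$, $f_0$ on $[a',b']$ and $f_b$ on $[b',b]$. Jets agree at every junction, including those between cells. Each cell contributes at most $4mN$ simple intervals. ■

**Lemma 3 (Localization):** *Let $0<\delta\leqslant\gamma\leqslant1$, $\theta\in\mathbb F((1-\gamma)L)$ and $\vartheta\in\mathbb F((1-\delta)L)$, with $\|\vartheta'\|_\infty\leqslant A$. Put $\beta=\zeta(\theta)$ and $F=\zeta(\vartheta)-\beta$. Suppose that $\|F\|_\infty\leqslant\omega$ for some $\omega>0$, and that $\beta$ truncated at $\pm\omega$ has at most $K$ monotone pieces. For every $w\in\mathbb D$, there is a $\vartheta^*\in\mathbb F(L)$ with $\vartheta^*(w)=\vartheta(w)$ and*
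$$\|\zeta(\vartheta^*)-\beta\|_2^2\leqslant C_m(K+A/\alpha)\,\gamma^{-1}\log(e\gamma/\delta)\,\mathcal N(F)^2.$$

**Proof of Lemma 3:** Partition $\mathbb D$ into $M\leqslant C_m(K+A/\alpha)$ cells, with $w$ among their endpoints, so that on each cell:

- $\beta$ is zero throughout, positive throughout the interior, or negative throughout the interior;
- $\min(|\beta|,\omega)$ is monotone;
- either $\vartheta\geqslant-\alpha$ throughout or $\vartheta\leqslant\alpha$ throughout.

The first two properties follow by splitting each monotone piece into at most three parts. The third holds on any cell of length at most $2\alpha/A$. Write $H=M\gamma^{-1}\log(e\gamma/\delta)$.

*Step 1: blending toward the thresholds.* Apply Lemma 2 to $f=\vartheta$, once with $f_0\equiv\alpha$ and once with $f_0\equiv-\alpha$. Call the results $\vartheta^+$ and $\vartheta^-$. Define $\vartheta_1$ cell by cell, using the first rule that applies:
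$$\vartheta_1=\begin{cases}\vartheta^+,&\text{if }\vartheta\geqslant-\alpha\text{ and }\beta\leqslant0\text{ on the cell},\\ \vartheta^-,&\text{if }\vartheta\leqslant\alpha\text{ and }\beta\geqslant0\text{ on the cell},\\ \vartheta,&\text{otherwise}.\end{cases}$$
By Lemma 2(ii), $\vartheta_1\in\mathbb F((1-\delta/2)L)$ and $\vartheta_1(w)=\vartheta(w)$. Put $F_1=\zeta(\vartheta_1)-\beta$ and, with $\mathcal I$ denoting an indicator,
$$P=(\vartheta_1-\alpha)_+\,\mathcal I(\beta\leqslant0)+(\vartheta_1+\alpha)_-\,\mathcal I(\beta\geqslant0).$$

On a cell of the first type, $\vartheta_1$ lies between $\vartheta$ and $\alpha$. Hence $P=(\vartheta_1-\alpha)_+\leqslant(\vartheta-\alpha)_+$, and
$$|F_1|=P+|\beta|\leqslant(\vartheta-\alpha)_++|\beta|=|F|.$$
Moreover, $P$ vanishes outside the simple intervals for $\vartheta-\alpha$ supplied by Lemma 2. On each of these, either $\vartheta\leqslant\alpha$ and $P=0$, or $\psi\leqslant\vartheta-\alpha\leqslant2\psi$ for a monotone $\psi\leqslant|F|$. Each therefore contributes at most $4\mathcal N(F)^2$ to $\|P\|_2^2$.

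Cells of the second type are symmetric. In the interior of a cell of the third type, either $\beta>0$ and $\vartheta\geqslant-\alpha$, or $\beta<0$ and $\vartheta\leqslant\alpha$. There $P=0$ and $F_1=F$. We conclude that
$$|F_1|\leqslant|F|,\qquad\|P\|_2^2\leqslant C_mH\,\mathcal N(F)^2.\tag{S3.3}$$

*Step 2: the remaining error.* Let $D=\vartheta_1-\theta$. Where $\beta>0$, we have $F_1=\max(D,-\beta)-(\vartheta_1+\alpha)_-$, and the last term is nonzero only when $D<0$. The case $\beta<0$ is symmetric. Thus $|F_1|=P+Q$, where
$$Q=\begin{cases}0,&\beta=0,\\ |D|,&\beta\neq0,\ D\beta\geqslant0,\\ \min(|D|,|\beta|),&\beta\neq0,\ D\beta\leqslant0.\end{cases}$$
Since $Q\leqslant|F|\leqslant\omega$, the last expression equals $\min(|D|,|\beta|,\omega)$.

Let $J$ be simple for $D$ and contained in one cell, with $\psi\leqslant|D|\leqslant2\psi$. One of the three formulas for $Q$ holds throughout the interior of $J$. Accordingly, let $\tilde\psi$ equal $0$, $\psi$ or $\min(\psi,|\beta|,\omega)$ there, and zero elsewhere. Then $\tilde\psi$ is unimodal, and $\tilde\psi\leqslant Q\leqslant2\tilde\psi$ in the interior of $J$. As $Q\leqslant|F|$,
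$$\int_JQ^2\leqslant4\mathcal N(F)^2.\tag{S3.4}$$

*Step 3: blending toward the truth.* Apply Lemma 2 to $f=\vartheta_1$ and $f_0=\theta$, with $\delta/2$ in place of $\delta$, and call the result $\vartheta^*$. Then $\vartheta^*\in\mathbb F(L)$ and $\vartheta^*(w)=\vartheta(w)$. Monotonicity of $\zeta$ gives $|\zeta(\vartheta^*)-\beta|\leqslant P+Q$. The left side vanishes outside at most $C_mH$ intervals to which (S3.4) applies. Combining (S3.3) and (S3.4) proves the lemma. ■

**Proof of Theorem 2:** Work on $\mathcal E_n$. Take $\boldsymbol g\in\hat{\mathcal G}$, and write $g_j=\zeta(\vartheta)$ and $\beta_j=\zeta(\theta)$ with $\vartheta,\theta\in\mathbb F(L)$. It suffices to show that $g_j(w)$ lies in the stated oracle interval. By Lemma 1, we may use Lemma 3 with $A=C$, $\omega=n^{-1/4}$, $K=K_j$ and $\mathcal N(F)\leqslant Cr_n$.

(a) Apply Lemma 3 with $(1+\eta)L$ in place of $L$ and $\gamma=\delta=\eta/(1+\eta)$. The function $\zeta(\vartheta^*)$ equals $g_j(w)$ at $w$, and its $\mathcal L_2$ distance from $\beta_j$ is at most $C(K_j/\eta)^{1/2}r_n$.

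(b) Choose $\theta\in\mathbb F((1-\gamma)L)$, and put $\vartheta_0=(1-1/n)\vartheta+\theta/n$. Then $\vartheta_0\in\mathbb F((1-\gamma/n)L)$, $\|\vartheta_0'\|_\infty\leqslant C$ and $|\zeta(\vartheta_0)-\beta_j|\leqslant|g_j-\beta_j|$. Apply Lemma 3 to $\vartheta_0$ with $\delta=\gamma/n$, and add the constant $\{\vartheta(w)-\theta(w)\}/n$ to the result. The new function lies in $\mathbb F(L)$ and equals $\vartheta(w)$ at $w$. After thresholding, its distance from $\beta_j$ is at most $C(K_j\log n/\gamma)^{1/2}r_n+C/n$. ■

The lower bounds use the following standard two-point inequality.

**Lemma 4:** *If $[u,v]$ is an honest interval at $w$ based on $n'$ observations and $g\in\mathbb S(L)$, then under $\beta_j$,*
$$\Pr\{u\leqslant g(w)\leqslant v\}\geqslant1-\xi-C\sqrt{n'}\,\|g-\beta_j\|_2.$$

**Proof of Lemma 4:** The event has probability at least $1-\xi$ under $g$. The Kullback–Leibler divergence between the two laws is $n'\mathrm E[X_j^2\{g(W)-\beta_j(W)\}^2]/(2\sigma^2)\leqslant Cn'\|g-\beta_j\|_2^2$. Apply Pinsker's inequality. ■

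**Proof of Corollary 1:** Let $[o_1,o_2]$ be the oracle interval in Theorem 2(b). For every $g$ in its defining set, Lemma 4 gives $\Pr\{u\leqslant g(w)\leqslant v\}\geqslant1-\xi-\nu$. Letting $g(w)$ approach the endpoints shows that $\{u\leqslant o_1\}$ and $\{v\geqslant o_2\}$ each have at least this probability. Theorem 2 gives the first claim.

If $\Pr(u=v=0)>\xi+\nu$, the event $\{u=v=0\}$ meets each of these two events, which forces $o_1=o_2=0$. The last claim follows in the same way from Theorem 2(a). ■

**Proof of Theorem 3:** Suppose $g\in\mathbb S(2L)$ and $\|g\|_2\leqslant1$. By (S2.2) and (S2.1), its latent function has derivative bounded by $C$. Hence there is a fixed interval $U$ around $1/2$ such that $g(1/2)<0$ implies $g\leqslant0$ on $U$.

Divide $U$ into $N=\lfloor K/2\rfloor$ equal blocks. Divide each block into $S$ slots of length $h$, where
$$S=\big\lceil(|U|/N)\{n/(c_0\log n)\}^{1/(2m+1)}\big\rceil$$
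and $c_0$ is a small constant. For large $n$, $2^{-2m-1}c_0r_n^2\leqslant h^{2m+1}\leqslant c_0r_n^2$.

Fix a nonzero smooth unimodal $\phi$ supported in $(0,1)$, with $|\phi^{(m)}|\leqslant L/2$. For $\boldsymbol s\in\{1,\ldots,S\}^N$, let $\beta_{\boldsymbol s}$ have a translate of $h^m\phi(\cdot/h)$ in slot $s_i$ of block $i$, and vanish elsewhere. It has at most $K$ monotone pieces and has the latent function $\alpha+\beta_{\boldsymbol s}\in\mathbb F(L/2)$.

Put $r=\|\beta_{\boldsymbol s}\|_2/2\geqslant cK^{1/2}r_n$. For large $n$, a function within $r$ of $\beta_{\boldsymbol s}$ has norm at most 1, and it cannot be nonpositive throughout $U$. Hence, when $\beta_j=\beta_{\boldsymbol s}$,
$$\mathcal O_j(1/2;r,2L)\subset[0,\infty).\tag{S3.5}$$

We now use the second moment method (Ingster and Suslina, 2003). Let $\ell_{\boldsymbol s}$ be the likelihood ratio of $\beta_j=\beta_{\boldsymbol s}$ against $\beta_j=0$. If $\boldsymbol s$ and $\boldsymbol s'$ agree in $V$ coordinates, then for large $n$,
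$$\mathrm E_0(\ell_{\boldsymbol s}\ell_{\boldsymbol s'})=\big[\mathrm E\exp\{X_j^2\beta_{\boldsymbol s}(W)\beta_{\boldsymbol s'}(W)/\sigma^2\}\big]^n\leqslant\exp(CnVh^{2m+1})\leqslant n^{Cc_0V},$$
with $C$ independent of $c_0$. For independent uniform $\boldsymbol s,\boldsymbol s'$, the count $V$ is binomial with parameters $N$ and $1/S$. The average of the $\ell_{\boldsymbol s}$ thus has second moment at most $\exp(Nn^{Cc_0}/S)$. Since $N/S\leqslant Cn^{-1/(4m+2)}\log n$, this bound tends to 1 for small $c_0$. The mixture is therefore within $o(1)$ of the law under $\beta_j=0$ in total variation.

Under $\beta_j=0$, Lemma 4 with $g\equiv-t$ and $t\downarrow0$ gives $\Pr(u<0)\geqslant1-\xi$. So under some $\beta_{\boldsymbol s}$ we have $\Pr(u<0)\geqslant1-\xi-o(1)$. Together with (S3.5), this proves the theorem. ■

**Proof of Theorem 4:** (a) Choose a latent function with $|\theta(w)|\geqslant\alpha$, say $\theta(w)\geqslant\alpha$. For $t>0$, the function $g=\zeta(\theta+t)$ lies in $\mathbb S(L)$, has $g(w)>0$, and satisfies $\|g-\beta_j\|_2\leqslant t$. Apply Lemma 4 and let $t\downarrow0$.

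(b) Let $Z'\subset Z_j(L)$ be compact. We claim that, for some $t>0$, every $\vartheta\in\mathbb F(L)$ with $\|\zeta(\vartheta)-\beta_j\|_\infty\leqslant t$ satisfies $|\vartheta|<\alpha$ on $Z'$.

Otherwise there are $\vartheta_i\in\mathbb F(L)$ and $w_i\in Z'$ with $\zeta(\vartheta_i)\to\beta_j$ uniformly and $|\vartheta_i(w_i)|\geqslant\alpha$. By (S2.1) and the Arzelà–Ascoli theorem, a subsequence has $\vartheta_i\to\vartheta\in\mathbb F(L)$ uniformly and $w_i\to w\in Z'$. Then $\zeta(\vartheta)=\beta_j$ and $|\vartheta(w)|\geqslant\alpha$, a contradiction. The claim and Lemma 1 give the result. ■

**Proof of Theorem 5:** For the upper bounds, work on $\mathcal E_n$. Take an accepted $g_j=\zeta(\vartheta)$, and put $F=g_j-\beta_j$ and $D=\vartheta-\theta$.

(a) Let $h=r_n^{2/(2m+1)}$. If $w$ is a kink, assume by symmetry that the nonzero side is to its right. Because $\mathcal N(F)\leqslant Cr_n$, each interval $[w+(2i-1)h,\,w+2ih]$, $i=1,\ldots,m$, contains a point $x_i$ with $|F(x_i)|\leqslant Cr_nh^{-1/2}=Ch^m$.

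At these points $|\beta_j(x_i)|\geqslant ch^{m-1}$. For large $n$, $g_j(x_i)$ and $\beta_j(x_i)$ therefore have the same nonzero sign, and $D(x_i)=F(x_i)$. The points are at least $h$ apart and $|D^{(m)}|\leqslant2L$. Lagrange interpolation with remainder gives
$$|D(x)|\leqslant C(h+|x-w|)^m,\qquad x\in\mathbb D.\tag{S3.6}$$
In particular, $|F(w)|\leqslant Ch^m$.

For the lower bound, assume $\theta(w)\geqslant\alpha$ by symmetry. Let $h_0=n^{-1/(2m+1)}$, and let $\phi$ be smooth and compactly supported with $\phi(0)=1$. For small $c_1>0$, the functions
$$g_\pm=\zeta\big[\theta\pm c_1h_0^m\phi\{(\cdot-w)/h_0\}\big]\tag{S3.7}$$
lie in $\mathbb S(L)$ and are within $Cc_1n^{-1/2}$ of $\beta_j$. By Lemma 4, an honest interval contains both $\beta_j(w)$ and $g_+(w)=\beta_j(w)+c_1h_0^m$ with probability at least $1-2\xi-\nu$.

(b) Suppose $g_j(w)=\Delta>0$, the negative case being symmetric. By Lemma 1, $\Delta\leqslant n^{-1/4}$ and $|\vartheta''|\leqslant C$. On a side of $w$ where $\vartheta'(w)(x-w)\geqslant0$, we have $g_j(x)\geqslant\Delta-C(x-w)^2$. Since $\beta_j$ vanishes near $w$, it follows that $c\Delta^{5/4}\leqslant\mathcal N(F)\leqslant Cr_n$. Hence $\Delta\leqslant Cr_n^{4/5}$.

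For the lower bound, choose a latent function $\theta\in\mathbb F(L')$ with $|\theta(w)|=\alpha$, say $\theta(w)=\alpha$. Fix a smooth $\chi$ with $0\leqslant\chi\leqslant1$ and $\chi(w)=1$, supported in a neighborhood where $0\leqslant\theta\leqslant\alpha$. For a small fixed $c_1\in(0,\alpha)$ and all small $\Delta>0$, the function
$$g(x)=\zeta\big[\theta(x)+\chi(x)\{\Delta-c_1(x-w)^2\}\big]$$
belongs to $\mathbb S(L)$. It satisfies $g(w)=\Delta$ and $0\leqslant g(x)-\beta_j(x)\leqslant\{\Delta-c_1(x-w)^2\}_+$. Thus $\|g-\beta_j\|_2\leqslant C\Delta^{5/4}$. Apply Lemma 4 with $\Delta=cn^{-2/5}$. ■

**Proof of Theorem 6:** By symmetry, assume that $\theta(\tau)=\alpha$ and that the zero interval lies to the left of $\tau$.

(a) Near $\tau$, we have $\theta(x)-\alpha\sim a_k(x-\tau)^k$ with $a_k\neq0$. Since $\tau$ is a turning point, $k$ is odd and $a_k>0$. Use (S3.6) with $w=\tau$. Because $k<m$, there are constants $C_2,c_2>0$ such that, on $\mathcal E_n$, every accepted latent function satisfies
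$$|\vartheta(x)-\theta(x)|\leqslant|\theta(x)-\alpha|/2\leqslant\alpha/2\qquad\text{whenever }C_2h^{m/k}\leqslant|x-\tau|\leqslant c_2 .$$
At such points, $\hat C_j(x)=\{0\}$ to the left of $\tau$, and $\hat u_j(x)\geqslant\beta_j(x)/2>0$ to the right. This proves the upper bound.

If $|w-\tau|\leqslant ch_0^{m/k}$ with $c$ small, then $|\theta(w)-\alpha|<c_1h_0^m$. The functions in (S3.7) then have $g_-(w)=0<g_+(w)$. Lemma 4 applied to both gives the converse.

(b) Choose $a<\tau$ in the zero interval. Apply Lemma 2 with $f=\theta$, $f_0\equiv\alpha$ and $\delta=\gamma=1-L'/L$, using $[a,\tau]$ as one of the cells. The jet of $\theta-\alpha$ vanishes at $\tau$. So $\tau$ lies in none of the finitely many closed simple intervals, and $\tilde f=\alpha$ near $\tau$.

On $[a,\tau]$, $\tilde f$ lies between $\theta$ and $\alpha$, so $|\tilde f|\leqslant\alpha$. Replacing $\theta$ by $\tilde f$ on this cell gives a latent function for $\beta_j$ in $\mathbb F(L)$ that equals $\alpha$ just to the left of $\tau$.

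It remains to treat the points $w>\tau$ close to $\tau$. If $|\theta(w)|\geqslant\alpha$, then $w\notin Z_j(L)$. Otherwise, $w$ lies in a component $(a_1,b_1)$ of $\{|\theta|<\alpha\}$ with $a_1>\tau$, because $\tau$ is a limit from the right of points where $\beta_j\neq0$. Such components can accumulate at $\tau$ only if $\beta_j$ has infinitely many zero intervals. This proves (b) as stated when the zero intervals are finite in number, which is the setting in which (b) is asserted. With infinitely many zero intervals, (b) is asserted only for a neighborhood of $\tau$ relative to the zero interval ending at $\tau$, as proved in the preceding paragraph. ■

## References

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica 86*, 655–683.

Bengs, V. and H. Holzmann (2019). Adaptive confidence sets for kink estimation. *Electronic Journal of Statistics 13*, 1523–1579.

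Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *The Annals of Statistics 15*, 1013–1022.

Cai, T. T., M. G. Low, and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. *The Annals of Statistics 41*, 722–750.

Davies, P. L., A. Kovac, and M. Meise (2009). Nonparametric regression, confidence regions and regularization. *The Annals of Statistics 37*, 2597–2625.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli 9*, 423–449.

Fefferman, C. and D. H. Phong (1978). On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences 75*, 4673–4674.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

James, G. M., J. Wang, and J. Zhu (2009). Functional linear regression that's interpretable. *The Annals of Statistics 37*, 2083–2108.

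Kang, J., B. J. Reich, and A.-M. Staicu (2018). Scalar-on-image regression via the soft-thresholded Gaussian process. *Biometrika 105*, 165–184.

Li, P. and Y. Zhang (2026). The reach of treatment effects: Randomization inference for zero-effect regions. arXiv:2610.20759.

Low, M. G. (1997). On nonparametric confidence intervals. *The Annals of Statistics 25*, 2547–2554.

Mallik, A., B. Sen, M. Banerjee, and G. Michailidis (2011). Threshold estimation based on a p-value framework in dose-response and regression settings. *Biometrika 98*, 887–900.

Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā A 71*, 1–18.

Tu, C. Y., J. Park, and H. Wang (2020). Estimation of functional sparsity in nonparametric varying coefficient models for longitudinal data analysis. *Statistica Sinica 30*, 439–465.

Yang, Y., Z. Pan, J. Kang, C. Brummett, and Y. Li (2023). Simultaneous selection and inference for varying coefficients with zero regions: A soft-thresholding approach. *Biometrics 79*, 3388–3401.

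Zhou, J., N.-Y. Wang, and N. Wang (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statistica Sinica 23*, 25–50.
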